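# The Cost of Intersecting Nested Differences of Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirsh suggested representing sets of concept definitions that are not version spaces as nested differences of version spaces, and carrying out intersections and unions in that representation. This paper determines what these operations cost for nested differences of the usual form $V_1-(V_2-(\cdots-V_d))$. Take two operands over monotone conjunctions with $N$ boundary elements in all, where each $G$-set element mentions at most $k$ features and each $S$-set element omits at most $k$. For every $k\ge2$, with at least $Nk$ features available, the smallest nested difference for their intersection or union has worst-case size $\exp\sqrt{2N\ln k/e}$, up to a factor polynomial in $N$ and $k$. The lower bound allows the result to use arbitrary version spaces, nested to any depth. With a smaller constant in the exponent, it also holds when each subtraction may have its version space on either side. If negated features are allowed, union with a single version space having singleton boundary sets can already force a nested difference of size $\exp\Omega(\sqrt N)$.

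## 1 Introduction and Motivation

A version space [Mitchell, 1982] is stored as two boundary sets, which hold its most specific and its most general elements. Hirsh [1991] characterized the sets that can be stored this way, and gave algorithms for intersections and unions whose results are again version spaces. For other sets he proposed nested differences of version spaces, with operations on them reduced to operations on their components. The proposal raises the following problem:

**Given:**

- Two nested differences of version spaces, whose boundary sets have $N$ elements in total.

**Determine:**

- A nested difference for their intersection, or their union, with as few boundary elements as possible.

In a conjunctive language Hirsh's two algorithms return at most quadratically many boundary elements, so one might hope for a polynomial bound here too. This paper shows that there is none, and finds the true rate of growth. For monotone conjunctions and operands of width at most $k$ (Definition 2), with $k\ge 2$ and at least $Nk$ features, the worst-case size lies between

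$$k^{-6}\exp\sqrt{2N\ln k/e}\qquad\text{and}\qquad 10kN^6\exp\sqrt{2N\ln k/e}.$$

The lower bound concerns a single operation. It applies to every nested difference that denotes the result, so no rewriting rules or simplifications can avoid it.

The results also show where the difficulty begins. The union of two version spaces has a nested difference of size polynomial in $N$ and the number of features, although that nested difference may have to be deep. Superpolynomial growth is unavoidable only when the operands themselves have unbounded depth.

## 2 Background

Haussler [1988] showed that a $G$-set can grow exponentially over a sequence of examples. Gunter *et al.* [1991] studied when boundary sets remain finite. Hirsh [1992] and Hirsh *et al.* [1997] avoid large boundary sets by retaining training data. Haussler's example is no obstacle to nested differences: the conjunctions that cover some negative example form a version space with a small $S$-set, and it can simply be subtracted.

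Nested differences go back to Hausdorff, and Helmbold *et al.* [1990] used them as hypotheses in learning. The least *depth* of a decreasing chain of upward-closed sets is governed by alternation along chains of the order; see Borlido *et al.* [2018]. Amireddy *et al.* [2023] give the corresponding result for decision lists with monotone tests, and also study tests drawn from monotone circuit classes. Over $n$ Boolean features these depths are $O(n)$, so they do not reveal the growth of boundary sets studied here. No earlier superpolynomial lower bound for the problem of Section 1 seems to be known.

The closest techniques come from depth-three circuits. The set in Section 5.1 is a read-once AND–OR–AND function, of the kind used in depth hierarchies such as that of Klawe *et al.* [1984]. Disposing of long clauses and then counting minimal transversals is in the style of the top-down method of Håstad *et al.* [1995]. Multiplying out a formula in blocks, as in Section 6, is likewise a standard device.

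Those circuit bounds do not apply directly, for two reasons. A nested difference can use both directions of the generality ordering, and each of its layers need only be correct on the concepts that earlier layers left undecided. Section 4 removes the first obstacle. Section 5 handles the second, with a weighted count precise enough to match the upper bound.

## 3 Terminology and Notation

A *conjunctive language* $CDL$ consists of all conjunctions over a finite set of primitive tests. Conjunctions with the same extension are identified, and a concept is written as the set of all primitives it implies. Thus $c\preceq c'$ ($c$ is at most as general as $c'$) if and only if $c\supseteq c'$. The most specific concept, $\bot$, contains every primitive.

**Examples:**

1. $MC_n$ is the language of monotone conjunctions over a set $\Psi$ of $n$ Boolean features. Its concepts are the subsets of $\Psi$. The *mirror map* $c\mapsto\Psi-c$ reverses its order.
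2. $C_n$ is the language of all conjunctions of literals over $\Psi$. Its concepts are the consistent sets of literals, together with $\bot$.

For a set $A$ of concepts, let

$${\uparrow}A=\{c\mid a\preceq c\text{ for some }a\in A\},\qquad {\downarrow}A=\{c\mid c\preceq a\text{ for some }a\in A\}.$$

Following Hirsh [1991], a *version space* is a set $V$ with $V={\uparrow}S\cap{\downarrow}G$, where $S=\mathrm{Min}(V)$ and $G=\mathrm{Max}(V)$.

**Definition 1** *Let $V_1,\dots,V_d$ be nonempty version spaces with boundary sets $S_i$ and $G_i$. The nested difference $[V_1,\dots,V_d]$ denotes $V_1-(V_2-(\cdots-V_d))$, or $\emptyset$ if $d=0$. Its depth is $d$ and its size is $\sum_i(|S_i|+|G_i|)$. The least size of a nested difference denoting $Z$ is written $\|Z\|$.*

The $V_i$ need not be decreasing. By convention $V_{d+1}=S_{d+1}=G_{d+1}=\emptyset$. A concept $c$ belongs to $[V_1,\dots,V_d]$ exactly when the first index $i$ with $c\notin V_i$ is even. Putting $CDL$ at the front complements the set and adds 2 to the size.

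**Definition 2** *A nested difference in $MC_n$ has width at most $k$ if every element of every $G_i$ contains at most $k$ features and every element of every $S_i$ omits at most $k$ features.*

Width never exceeds $n$, and the mirror map preserves size, depth and width. Only operands will have their width restricted. The quantity $\|Z\|$ involves no such restriction.

## 4 Representability by One-Sided Lists

This section relates nested differences to lists that use only one kind of boundary set. Both the lower and the upper bounds are proved through these lists.

### 4.1 Lists

**Definition 3** *A $G$-list is a sequence $G_1,\dots,G_d,\emptyset$ of sets of concepts, of which only the last is empty, each labeled "in" or "out." A concept $c$ leaves at the first step $r$ with $c\notin{\downarrow}G_r$, and receives that step's label. The list is correct for $Z$ on $P$ if each $c\in P$ receives "in" exactly when $c\in Z$. Its length is $d$ and its size is $\sum_r|G_r|$. An $S$-list is defined in the same way, using ${\uparrow}S_r$.*

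In a $G$-list, if $c'\preceq c$ then $c'$ leaves no earlier than $c$. Exchanging the two labels turns a list for $Z$ into a list for its complement.

Every set has a $G$-list. To see this, order the concepts so that more general ones come first, and let $G_r$ contain those after the $r$th. The $r$th concept then leaves at step $r$. By the next lemma, $\|Z\|$ is therefore always finite.

**Lemma 1** *If a $G$-list of size $M$ is correct for $Z$ on all of $CDL$, then $\|Z\|\le4M+2$.*

**Proof:** Each nonempty ${\downarrow}G_r$ is a version space with $S$-set $\{\bot\}$ and with $G$-set contained in $G_r$. Write down ${\downarrow}G_1,\dots,{\downarrow}G_d,\emptyset$. Insert a copy of $CDL$ before an entry whenever this is needed to put "in" entries at even positions and "out" entries at odd positions. Dropping the final $\emptyset$ gives a nested difference for $Z$. Its size is at most $M+d+2(d+1)$, and $d\le M$. □

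### 4.2 Splitting at a Concept

A nested difference need not have a small list of either kind. It does, however, act as such a list on one side of any given concept.

**Theorem 1** *Let $[V_1,\dots,V_d]$ denote $Z$, and let $p$ be any concept. For some $i\le d+1$, and with suitable labels, either $G_1,\dots,G_{i-1},\emptyset$ is a $G$-list correct for $Z$ on ${\uparrow}\{p\}$, or $S_1,\dots,S_{i-1},\emptyset$ is an $S$-list correct for $Z$ on ${\downarrow}\{p\}$.*

**Proof:** Let $i$ be the first index with $p\notin V_i$. Then $p\notin{\downarrow}G_i$ or $p\notin{\uparrow}S_i$.

Suppose $p\notin{\downarrow}G_i$, and let $c\succeq p$. For $j<i$ we have $p\in{\uparrow}S_j$, hence $c\in{\uparrow}S_j$, so $c\in V_j$ if and only if $c\in{\downarrow}G_j$. Also $c\notin{\downarrow}G_i$, so $c\notin V_i$. Thus $c$ leaves $G_1,\dots,G_{i-1},\emptyset$ at the first index $j$ with $c\notin V_j$. Label the even steps "in" and the odd steps "out."

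The case $p\notin{\uparrow}S_i$ is dual. □

## 5 Lower Bounds for Intersections and Unions

This section constructs a set that has a small nested difference but no small $G$-list. That set is then placed above a concept $p$, and a set with no small $S$-list is placed below $p$. By Theorem 1 their union has no small nested difference.

### 5.1 The Grid

Let $I,J\ge1$ and $k\ge2$. A *grid* is a set $F\subseteq\Psi$ of $IJk$ features, divided into $I$ rows of $J$ cells, with $k$ features in each cell $F_{ij}$. In either $MC_n$ or $C_n$, define

$$U_i={\uparrow}\{\Psi-F_{ij}\mid1\le j\le J\},\qquad X_F=U_1\cap\cdots\cap U_I.$$

Thus $X_F$ consists of the monotone conjunctions that are disjoint from at least one cell in every row. In $MC_n$, the version space $U_i$ records that at least one of $J$ candidate instances is positive.

Each $U_i$ has $J+1$ boundary elements, and

$$X_F=[U_1,CDL,U_2,CDL,\dots,U_I].$$

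Hence $X_F$ and its complement have nested differences of size at most $I(J+3)$. In $MC_n$ these have width at most $k$.

A *transversal* of a family of sets is a set that meets every member. The following count is standard.

**Lemma 2** *A family of sets, each of size at most $w$, has at most $w^m$ minimal transversals of size $m\ge1$.*

**Proof:** Order the family. Given a minimal transversal $T$, repeatedly take the first member not met by the elements chosen so far, and choose an element of $T$ in it. By minimality this stops exactly when all of $T$ has been chosen. So $T$ is described by $m$ choices, each among at most $w$ elements. □

**Theorem 2** *In $MC_n$ or $C_n$, suppose a $G$-list of size $M$ and length $d$ is correct for $X_F$, or for its complement, on the subsets of $F$. Then*

$$M\ge\left(\frac{eJ\ln k}{I}\right)^{I}\qquad\text{and}\qquad M\ge k^{J/d^{1/I}}.$$

**Proof:** Let $z\subseteq F$ contain exactly one feature from each cell. Put $H_r=\{g\in G_r\mid g\subseteq z\}$. Let $w_r$ be the largest size of a member of $H_r$, or 0 if there is none.

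There are $J^I$ sets $T\subseteq z$ with exactly one feature in each row. Fix one, let $c=z-T$, and let $r$ be the step at which $c$ leaves. No member of $G_r$ is contained in $c$, so $T$ is a transversal of $H_r$.

Now $c\in X_F$, whereas $c\cup\{x\}\notin X_F$ for every $x\in T$. The concept $c\cup\{x\}$ leaves no earlier than $c$ and receives the other label, so it leaves later. Hence some $g\in G_r$ is contained in $c\cup\{x\}$. This $g$ lies in $H_r$ and meets $T$ only in $x$. So $T$ is a minimal transversal of $H_r$, and Lemma 2 gives

$$J^I\le\sum_{r=1}^d w_r^{\,I}\le\sum_{r=1}^d\ \sum_{g\in G_r,\ g\subseteq z}|g|^I.\tag{1}$$

Choose $z$ uniformly at random. Any fixed $g$ is contained in $z$ with probability at most $k^{-|g|}$. Taking expectations in (1),

$$J^I\le M\max_{w\ge0}w^Ik^{-w}=M\left(\frac{I}{e\ln k}\right)^{I},$$

where the maximum over real $w$ occurs at $w=I/\ln k$. This is the first bound.

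By (1), every $z$ also contains an element of the list that has at least $J/d^{1/I}$ features. A union bound gives $1\le Mk^{-J/d^{1/I}}$, which is the second bound. □

It remains to choose the shape of the grid. For $s>0$ write

$$L(s,k)=k^{-6}\exp\left(2\sqrt{s\ln k/e}\right).$$

**Lemma 3** *If $L(s,k)>1$, there are positive integers $I,J$ with $I(J+3)\le s$ and $(eJ\ln k/I)^I\ge L(s,k)$.*

**Proof:** Put $\lambda=\ln k$ and $t=\sqrt{s\lambda/e}$. The hypothesis says that $t>3\lambda$, and $3\lambda>2$ because $k\ge 2$. Let $I=\lfloor t\rfloor$ and $J=\lfloor s/I\rfloor-3$. Then

$$J\ge s/t-4=et/\lambda-4>0.$$

It follows that $eJ\lambda/I\ge e^2(1-u)$, where $u=4\lambda/(et)<1/2$. Since $\ln(1-u)\ge-2u$,

$$I\ln(eJ\lambda/I)\ge2I-2uI\ge2t-2-8\lambda/e\ge2t-6\lambda=\ln L(s,k).\qquad\square$$

### 5.2 Monotone Conjunctions

Let $F$ and $F'$ be disjoint grids of the same shape. Let $Y_{F'}$ be the mirror image of $X_{F'}$. It consists of the concepts that contain a whole cell from every row of $F'$.

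**Theorem 3** *Let $N\ge4$, $k\ge2$ and $n\ge Nk$. There are two nested differences in $MC_n$, of total size at most $N$ and width at most $k$, whose union $Z$ satisfies*

$$\|Z\|\ge k^{-6}\exp\sqrt{2N\ln k/e}.$$

*The same statement holds with intersection in place of union.*

**Proof:** The bound is $L(N/2,k)$. If it is at most 1, take both operands to be $CDL$. Otherwise take $I$ and $J$ from Lemma 3 with $s=N/2$. Two disjoint grids exist because $2IJk\le Nk$. Let $Z=X_F\cup Y_{F'}$.

Take a nested difference of size $M$ for $Z$ or for its complement, and apply Theorem 1 with $p=F$.

No subset of $F$ belongs to $Y_{F'}$. So in the first case of Theorem 1 there is a $G$-list of size at most $M$ that is correct for $X_F$, or its complement, on the subsets of $F$.

No superset of $F$ belongs to $X_F$. So in the second case there is an $S$-list of size at most $M$ that is correct for $Y_{F'}$, or its complement, on the supersets of $F$. Its mirror image is a $G$-list correct for $X_{F'}$, or its complement, on the subsets of $\Psi-F$. These include the subsets of $F'$.

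In both cases Theorem 2 and Lemma 3 give $M\ge L(N/2,k)$. This proves the claim for unions. For intersections, use the complements of $X_F$ and $Y_{F'}$ as operands. Each has size at most $I(J+3)\le N/2$, and their intersection is the complement of $Z$. □

### 5.3 Arbitrary Conjunctions

When negated features are available, the second operand can be made as small as possible.

**Theorem 4** *Let $N\ge6$, $k\ge2$ and $n\ge2Nk$. In $C_n$ there are a nested difference $X$ of size at most $N-4$ and a version space $V$ with singleton boundary sets such that*

$$\|X\cup V\|\ge k^{-6}\exp\left(2\sqrt{(N-4)\ln k/e}\right).$$

*The same bound holds for the intersection of some two nested differences of total size at most $N$.*

**Proof:** As before, assume that $L(N-4,k)>1$, and choose a grid $F$ by Lemma 3. Let $y$ be a feature outside $F$. Put $X=X_F$ and $V={\downarrow}\{F\cup\{y\}\}$. The set $X\cup V$ agrees with $X_F$ on ${\uparrow}\{F\}$ and with $V$ on ${\downarrow}\{F\}$.

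Apply Theorem 1, with $p=F$, to a nested difference for $X\cup V$ or for its complement. If it yields a $G$-list, Theorem 2 gives the bound.

Suppose it yields an $S$-list. Let $h=n-|F|\ge2N$. There are $2^h$ consistent conjunctions that extend $F$ and mention every feature, and exactly half of them lie in $V$. Each has only itself and $\bot$ below it. Let $r$ be the first step with $\bot\notin S_r$. Nothing leaves before step $r$, and each of these $2^h$ conjunctions leaves at step $r$ unless it belongs to $S_r$. All that leave receive the same label, so $|S_r|\ge2^{h-1}\ge2^N$. This is at least $L(N-4,k)$, because $2\sqrt{N\ln k/e}\le N/e+\ln k$.

For intersections, use the complements of $X$ and $V$, which have sizes at most $N-4$ and 4. □

## 6 Computing Intersections and Unions

This section gives a construction that works in every conjunctive language and shows that Theorem 3 is tight. It replaces small groups of $S$-set elements by $G$-sets, after which the two operands can be combined into one $G$-list.

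**Theorem 5 (Nested-Difference Merging Algorithm)** *Let $[V_1,\dots,V_d]$ and $[V'_1,\dots,V'_{d'}]$ be nested differences in a conjunctive language, of total size at most $N$, where $N\ge2$. Suppose each element of their $S$-sets omits at most $k$ primitives, where $k\ge1$. For an integer $w\ge1$, let*

$$Q=\prod_S\max(1,|S|/w),$$

*where the product runs over the $d+d'$ $S$-sets. Then every Boolean combination $Z$ of the two operands satisfies $\|Z\|\le10N^6k^wQ$.*

**Proof:** First consider a nonempty set $R$ of at most $w$ $S$-set elements. Let $\Gamma(R)$ consist of the conjunctions formed by choosing, for each $s\in R$, one primitive that $s$ omits. A concept lies outside ${\uparrow}R$ exactly when, for each $s\in R$, it contains a primitive that $s$ omits. Therefore

$$CDL-{\uparrow}R={\downarrow}\Gamma(R),\qquad|\Gamma(R)|\le k^w.\tag{2}$$

Next, a *selection* chooses a subset of $\min(w,|S|)$ elements from each $S$-set $S$. Write $R_i\subseteq S_i$ and $R'_i\subseteq S'_i$ for the chosen subsets. There are at most $2^N$ tuples consisting of one element from each $S$-set. A uniformly random selection contains any given tuple with probability $1/Q$. So $\lceil NQ\rceil$ independent selections miss some tuple with probability at most $2^Ne^{-N}<1$. Fix a family $\mathcal R$ of at most $2NQ$ selections that misses no tuple.

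For a concept $c$, let $a(c)$ be the largest $a\le d$ such that $c\in{\uparrow}S_i$ for all $i\le a$. Let $b(c)$ be the largest $b\le d$ such that $c\in{\downarrow}G_i$ for all $i\le b$. Define $a'(c)$ and $b'(c)$ likewise from the second operand, and call these four numbers the *profile* of $c$. The first index with $c\notin V_i$ is $\min(a(c),b(c))+1$, and similarly for the second operand. Hence the profile determines whether $c\in Z$.

For each quadruple $\pi=(a,b,a',b')$ with $0\le a,b\le d$ and $0\le a',b'\le d'$, put

$$E_\pi=\Big(\bigcap_{i\le a}{\uparrow}S_i\cap\bigcap_{i\le a'}{\uparrow}S'_i\Big)-{\downarrow}(G_{b+1}\cup G'_{b'+1}).$$

Every concept belongs to $E_\pi$ when $\pi$ is its own profile. Conversely, $c\in E_\pi$ implies

$$a\le a(c),\qquad a'\le a'(c),\qquad b\ge b(c),\qquad b'\ge b'(c).$$

Order the quadruples by nonincreasing $a+a'-b-b'$. The first $\pi$ with $c\in E_\pi$ is then the profile of $c$.

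For $R\in\mathcal R$, let

$$G_{\pi,R}=G_{b+1}\cup G'_{b'+1}\cup\bigcup_{i\le a}\Gamma(R_i)\cup\bigcup_{i\le a'}\Gamma(R'_i).$$

Then

$$E_\pi=\bigcup_{R\in\mathcal R}\left(CDL-{\downarrow}G_{\pi,R}\right).\tag{3}$$

The inclusion $\supseteq$ follows from (2). For $\subseteq$, take $c\in E_\pi$. Choose an element below $c$ from each $S_i$ with $i\le a$ and each $S'_i$ with $i\le a'$, and complete this to a tuple arbitrarily. If $R\in\mathcal R$ contains the tuple, then $c\notin{\downarrow}G_{\pi,R}$ by (2).

List the sets $G_{\pi,R}$ in the order of their quadruples, each with the label determined by $\pi$. By (3), every concept leaves at a step belonging to its own profile, and so receives the correct label. In particular $\bot$ leaves, so some listed set is empty. End the list at the first empty set.

There are $(d+1)^2(d'+1)^2\le N^4$ quadruples, and $|G_{\pi,R}|\le Nk^w$. The list therefore has size at most $2N^6k^wQ$. Lemma 1 completes the proof. □

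**Corollary 1** *Let $N\ge4$, $k\ge2$ and $n\ge Nk$. Let $B$ be the maximum of $\|X\cap Y\|$ over nested differences $X,Y$ in $MC_n$ of total size at most $N$ and width at most $k$. Then*

$$k^{-6}\exp\sqrt{2N\ln k/e}\ \le\ B\ \le\ 10kN^6\exp\sqrt{2N\ln k/e}.$$

*The same holds for unions. The upper bound holds for every $n$.*

**Proof:** The lower bound is Theorem 3. For the upper bound, suppose the $S$-sets have at most $s$ elements in total, where $s>0$. Since $\max(1,x)\le e^{x/e}$ for $x\ge0$, we have $Q\le e^{s/(ew)}$. Taking $w=\lceil\sqrt{s/(e\ln k)}\,\rceil$ in Theorem 5 gives

$$\|Z\|\le10kN^6\exp\left(2\sqrt{s\ln k/e}\right).\tag{4}$$

Either the $S$-sets or the $G$-sets have at most $N/2$ elements in total. After applying the mirror map if necessary, we may take $s=N/2$. □

**Corollary 2** *Let $N\to\infty$ with $\ln n/\ln N\to\infty$ and $\ln n=o(N)$. With no restriction on width, the worst-case size of the intersection or union of two nested differences of total size at most $N$ is*

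$$\exp\left((\gamma+o(1))\sqrt{N\ln n}\right),$$

*where $\gamma=\sqrt{2/e}$ for $MC_n$ and $\gamma=2/\sqrt e$ for $C_n$.*

**Proof:** For $MC_n$, use the upper bound of Corollary 1 with $k=n$, and Theorem 3 with $k=\lfloor n/N\rfloor$. For $C_n$, use (4) with $s=N$ and $k=2n$, and Theorem 4 with $k=\lfloor n/(2N)\rfloor$. In each case $\ln k\sim\ln n$, and the polynomial factors contribute $o(\sqrt{N\ln n})$ to the exponent. □

Note that $w=1$ in Theorem 5 gives $\|Z\|\le10kN^{d+d'+6}$. Operands of bounded depth thus always have a result of polynomial size. In particular, the union of two version spaces needs size at most $10kN^8$.

## 7 Other Forms of Nesting

Hirsh [1991] did not fix a syntax for nested differences. This section considers two narrower readings than Definition 1, and one broader reading.

### 7.1 Shallow or Decreasing Nested Differences

If the depth is bounded, or if the version spaces must decrease, exponential size is needed already for the union of two version spaces.

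**Theorem 6** *For $J\ge1$ and $k\ge2$ there are two version spaces in $MC_{2Jk}$, each with $J+1$ boundary elements, whose union has the following properties. Every nested difference of depth $d$ for it has size at least $k^{J/d}$. Every nested difference for it with $V_1\supseteq V_2\supseteq\cdots$ has size at least $k^J$.*

**Proof:** Take $X_F$ and $Y_{F'}$ with $I=1$; both are version spaces. As in Theorem 3, we may assume by symmetry that Theorem 1 yields a $G$-list correct for $X_F$ on the subsets of $F$. Its length is at most $d$, so Theorem 2 gives the first claim.

If the $V_i$ decrease, then ${\downarrow}G_1\supseteq{\downarrow}G_2\supseteq\cdots$. Let $z$ contain one feature from each cell of $F$, and let it leave at step $r$. Every proper subset of $z$ lies in $X_F$ while $z$ does not, so every proper subset leaves before step $r$. Hence $r\ge2$, and no proper subset of $z$ lies in ${\downarrow}G_{r-1}$. Since $z\in{\downarrow}G_{r-1}$, it follows that $z\in G_{r-1}$. There are $k^J$ choices of $z$. □

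### 7.2 Subtraction on Either Side

A *two-sided difference* is an expression built from $\emptyset$ by any sequence of the operations $E\mapsto V-E$ and $E\mapsto E-V$, with $V$ a nonempty version space. Its size is again the total number of boundary elements. This form handles the example of Theorem 4, since $X\cup V=CDL-((CDL-X)-V)$. It does not handle the construction of Section 5.2.

**Theorem 7** *Let $w\ge1$ and $k\ge2$ be integers. For some $n$ there are two nested differences in $MC_n$, of width at most $k$ and total size at most $N=76w^2\lceil\log_2k\rceil$, such that every two-sided difference for their union has size at least $k^w=\exp\Omega(\sqrt{N\log k})$. The same holds for intersection.*

**Proof:** Take $I=2w\lceil\log_2k\rceil$, $J=16w$ and $\Psi=F\cup F'$, with the operands of Theorem 3. Their total size is at most $2I(J+3)\le N$. Suppose $X_F\cup Y_{F'}$, or its complement, has a two-sided difference of size $M<k^w$.

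Read from the outside inward, the expression is a list of labeled steps of two kinds. At a step $V-E$ the concepts outside $V$ leave. At a step $E-V$ the concepts inside $V$ leave. The innermost $\emptyset$ counts as a final step of the first kind, with $V=\emptyset$.

Consider the first step of the first kind for which $F\notin V$. By mirror symmetry we may assume that $F\notin{\downarrow}G$ at this step. No subset of $F$ gets past it, so later steps may be ignored. As in Theorem 1, each remaining step of the first kind acts on subsets of $F$ as a step of a $G$-list.

Choose $z$ at random as in Theorem 2. Since $Mk^{-(w+1)}<1$, we can fix a $z$ such that every $G$-set element of the expression that is contained in $z$ has at most $w$ features.

Let $T\subseteq z$ have one feature in each row, and let $c=z-T$. For $x\in T$, the concepts $c$ and $c\cup\{x\}$ receive different labels, so they leave at different steps. Call $x$ *exceptional* for $T$ if $c\cup\{x\}$ leaves first.

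Fix $T$ outside one row and let its feature $x$ in that row vary. The concept $c'=c\cup\{x\}$ does not depend on $x$. If $c'$ leaves at a step of the first kind, then $c$ leaves no later, and no $x$ is exceptional. If $c'$ leaves at a step of the second kind, that step has boundary elements with $s\preceq c'\preceq g$, and $|g|\le w$. For $x\notin g$ we have $s\preceq c\preceq g$, so again $c$ leaves no later. Thus at most $w$ of the $J$ choices of $x$ are exceptional.

On average, then, $T$ has at most $I/16$ exceptional features. By Markov's inequality, at least $J^I/2$ sets $T$ have at most $I/2$ of them. Split each such $T$ into halves $T_0$ and $T_1$, with all exceptional features in $T_0$. There are at most $2^IJ^{I/2}$ possibilities for $T_0$.

Fix $T_0$ and the step at which $c$ leaves, and let $S$ and $G$ be the boundary sets of that step. For every $x\in T_1$, the concept $c\cup\{x\}$ gets past this step.

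- If the step is of the first kind, $T_1$ is a minimal transversal of $\{g\in G\mid g\subseteq z-T_0\}$. By Lemma 2 there are at most $w^{I/2}$ possibilities for $T_1$, and there are none if $G$ is empty.
- If the step is of the second kind, then $g\subseteq c\subseteq s$ for some $g\in G$ and $s\in S$. No $x\in T_1$ belongs to $s$, since otherwise $c\cup\{x\}$ would leave too. Hence $T_1=(z-T_0)-s$, and there are at most $|S|$ possibilities.

Summing over $T_0$ and over the steps gives $J^I/2\le2^IJ^{I/2}w^{I/2}M$. Therefore

$$M\ge\tfrac12\left(\frac{J}{4w}\right)^{I/2}=2^{I-1}\ge k^w,$$

a contradiction. □

## 8 Concluding Remarks

This paper has determined, to within a polynomial factor, the worst-case size of the intersection or union of two nested differences of monotone conjunctions, as a function of their size and width. Nested differences cope with a single nonconvex union at polynomial cost, but they are not closed under intersection or union at polynomial cost.

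Some restriction on the shape of expressions is necessary for such a result. If both sides of a subtraction may be arbitrary expressions, then $X\cap Y=X-(CDL-Y)$, and an expression can simply record the operations that were requested. Theorem 7 shows that subtractions with two compound sides cannot be avoided if such expressions are to stay small.

The lower bounds use a number of features at least proportional to $N$. When the operands have size polynomial in the number $n$ of features but much larger than $n$, Theorem 3 still gives $\exp\Omega(\sqrt n)$, but the upper bound no longer matches it. The rate of growth in that range remains open.
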